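# ESTIMATION VERSUS TESTING WITH ONE NONPARAMETRIC REGRESSION FIT

Claude

*Autonomous unpublished manuscript*

The test of Härdle and Mammen uses the $L_2$-distance between a curve estimate, tuned for estimation, and its conditional expectation under the hypothesis. We determine how much is gained by replacing their kernel smoother with any other estimator, linear or not. Consider one uniform regressor, two derivatives and Gaussian errors. Suppose that the same fit must serve for all simple hypotheses in the smoothness class, and that critical values do not depend on the responses. Then the best separation rate among estimators with maximal root risk $O(n^{-2/5})$ is $n^{-11/25}$, strictly slower than the minimax testing rate $n^{-4/9}$. A mixture of two bandwidths attains this rate, also with heteroscedastic errors and wild bootstrap critical values. The results extend to smoothness $s>d/4$ in dimension $d$. For nonlinear estimators the bound is delicate: a randomized example attains the minimax testing rate once the risk may be inflated by any unbounded factor.

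*AMS subject classifications.* Primary 62G10; secondary 62G08, 62G09, 62C20.

*Key words and phrases.* Goodness-of-fit test, separation rate, constrained lower bound, wild bootstrap.

**1. Motivation.** A nonparametric regression fit is often given two tasks. It is plotted as an estimate of the regression function, and it is compared with one or several parametric models. Härdle and Mammen (1993) built their test on this double use. They take a kernel estimate with a bandwidth of the order that is optimal for estimation. They reject a model if the estimate is far, in $L_2$, from its conditional expectation under that model. In their analysis of Engel curves one fit is compared with two models. An attraction of the method is that the test refers to the curve which the data analyst sees.

For one regressor and two derivatives, their test detects deviations of fixed shape and size $n^{-9/20}$. Uniformly over smooth deviations it can do much worse. With the quartic kernel of their simulations it misses some deviations of size $n^{-2/5}$, whereas an unrestricted test can reach $n^{-4/9}$. A smaller bandwidth improves the test and spoils the estimate. Could a better estimator do both tasks optimally?

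We show that it cannot, if the fit has to serve for all simple hypotheses in the smoothness class and the critical values do not depend on the responses. In Gaussian regression with uniform design, the best separation rate of a rate optimal estimator is then $n^{-11/25}$. The lower bound assumes nothing about the estimator except the bound on its risk. The rate is attained by a linear smoother which contains a small multiple of an undersmoothed fit.

The two minimax rates go back to Stone (1982) and Ingster (1982). For tests of parametric regression models see Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002, 2005). Ghosh and Huang (1991) optimized the kernel of the related density test, and Gao and Gijbels (2008) studied the choice of bandwidth for testing. It is well known that estimation and testing call for different tuning within a given family of smoothers. The closest results known to us are those of Liu, Shang and Cheng (2018) for projected kernel ridge regression and of Liu and Cheng (2018). The latter prove that gradient descent must be stopped at different times for the two purposes. Gerber, Jiang, Polyanskiy and Sun (2023) find a similar conflict for the energy distance. These results concern particular procedures, and they leave open whether another estimator avoids the conflict. Constraints valid for all estimators have been obtained for other pairs of criteria by Cai, Low and Zhao (2007) and Derumigny and Schmidt-Hieber (2023). The use of one estimate for several purposes is also the subject of Bickel and Ritov (2003), and Jiao, Han and Weissman (2018) prove a limitation of all plug-in estimates of an $L_1$-distance.

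Section 2 formulates the problem and Section 3 lists the assumptions. Section 4 contains the lower bounds, and Section 5 the matching smoother and its bootstrap test. The example in Section 6 shows why the bound for general estimators must be weaker than the bound for linear ones. All proofs are in Section 7.

**2. How much can one fit do?** We observe i.i.d. pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in[0,1]^d$ and $Y_i=m(X_i)+\varepsilon_i$, where $E(\varepsilon_i|X_i)=0$. Write $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)^T$. The norm of $L_2[0,1]^d$ is $\|\cdot\|$.

Fix $s,L>0$ and let $\ell$ be the largest integer smaller than $s$. The class $\mathcal H$ consists of the functions whose partial derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

An *estimator* $\hat m$ is any measurable $L_2$-valued function of the data and, possibly, of an independent randomization. Its maximal risk is
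$$R(\hat m)=\sup_{m\in\mathcal H}E_m\|\hat m-m\|^2 .$$
For a hypothetical regression function $g$ put
$$\mathscr Mg=E_g(\hat m|X),\qquad T_n(g)=n\|\hat m-\mathscr Mg\|^2 .$$
The estimator is *linear* if $\hat m=SY$ for a linear map $S$ which may depend on $X$. Then $\mathscr Mg$ is obtained by applying $S$ to $g(X_1),\dots,g(X_n)$. For the Nadaraya–Watson smoother and a parametric fit $m_{\hat\theta}$, the statistic $T_n(m_{\hat\theta})$ is that of Härdle and Mammen with constant weight function, up to normalization.

The hypothesis $m=g$ is rejected if $T_n(g)>t(g)$, where $t(g)=t(g,X)$ is any measurable function of the hypothesis and the design. We measure the testing ability of $\hat m$ by
$$\operatorname{err}(\delta)=\inf_t\ \sup_{\substack{g,m\in\mathcal H\\ \|m-g\|\ge\delta}}\max\Big\{P_g\big(T_n(g)>t(g)\big),\ P_m\big(T_n(g)\le t(g)\big)\Big\}.$$
The supremum over $g$ expresses that the curve is drawn before the hypothesis is named. Without it, the outcome of an unrelated test of $g$ could be written into the curve. For the same reason $t$ cannot be allowed to depend freely on $Y$. Consistent bootstrap critical values are nevertheless covered. If a critical value of nominal level $\alpha$ exceeds the exact conditional $(1-2\alpha)$ quantile with probability tending to one, then the power is at most that of the exact test of level $2\alpha$, up to $o(1)$.

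The following calculation is only a guide to the results. Think of a smoother which multiplies the $j$th empirical Fourier coefficient by $\lambda_j$ and has risk $r^2$. Small bias forces $\lambda_j\approx1$ for $N\approx r^{-d/s}$ frequencies, so $T_n$ fluctuates by at least $\sqrt N$. Small variance forces $\sum\lambda_j^2\le nr^2$. A deviation of size $\delta$ can occupy any of $J\approx\delta^{-d/s}$ frequencies, and one of these has $\lambda_j^2\le nr^2/J$. There the deviation moves $T_n$ by at most $n\delta^2\cdot nr^2/J$. The ratio of this shift to $\sqrt N$ is
$$\Gamma=\big(n\,\delta^{2+d/s}\big)\big(n\,r^{2+d/(2s)}\big).$$
The classical conditions for estimation and for testing are $nr^{2+d/s}\gtrsim1$ and $n\delta^{2+d/(2s)}\gtrsim1$. In the additional condition $\Gamma\gtrsim1$ the two exponents have changed places.

**3. Assumptions.** Throughout we suppose that $d<4s$. The minimax rates of estimation and of testing are
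$$r_0=n^{-s/(2s+d)},\qquad \delta_0=n^{-2s/(4s+d)}.$$
We consider sequences $r=r_n$ and $\delta=\delta_n$ in the following range.

(R). $r_0\le r\to0$ and $\delta_0\le\delta\le r$.

The loss in estimation is measured by $\kappa=nr^{2+d/s}=(r/r_0)^{2+d/s}\ge1$. The lower bounds are proved in the following simple model.

(G). The $X_i$ are uniform on $[0,1]^d$. The errors are standard normal and independent of the design.

For the upper bound we need less. The distribution of the data may depend on $n$, provided that the following bounds do not.

(A1). The design density satisfies $0<f_0\le f\le f_1<\infty$, with $f_0$ and $f_1$ known.

(A2). $m\in\mathcal H$.

(A3). $\sigma^2(x)=E(\varepsilon_i^2|X_i=x)$ is bounded away from zero, and $E(\varepsilon_i^4|X_i=x)$ is bounded.

For the parametric fit we use a consequence of condition (P1) of Härdle and Mammen, together with smoothness of the model.

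(P). There is a nonrandom $\theta_0$, possibly depending on $n$, with $m_{\theta_0}\in\mathcal H$ and with $m_{\theta_0}=m$ under the hypothesis, such that uniformly in $x$
$$m_{\hat\theta}(x)-m_{\theta_0}(x)=\sum_{j=1}^k\hat c_j\varphi_j(x)+o_p(n^{-1/2}).$$
Here $k$ is fixed, the $\varphi_j$ are nonrandom and uniformly bounded, and $\hat c_j=O_p(n^{-1/2})$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $s,d,L$ and the bounds above.

**4. The limits of $T_n$.** We begin with the smoother used in the simulations of Härdle and Mammen. The Fourier transform of its kernel has a zero. This is a familiar source of blind spots, which Guerre and Lavergne (2005), for instance, exclude by assumption.

PROPOSITION 1. *Assume* (G), *$d=1$ and $s=2$. Let $\hat m$ be the Nadaraya–Watson smoother with kernel $K(u)=\frac{15}{16}(1-u^2)^2I(|u|\le1)$ and bandwidth $h\asymp n^{-1/5}$. Fix $g\in\frac12\mathcal H$, and let the test which rejects for $T_n(g)>t(g,X)$ have level $\alpha$. Then there are $m_n\in\mathcal H$ with $\|m_n-g\|\asymp n^{-2/5}$ against which its power is at most $\alpha+o(1)$.*

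The next proposition makes the calculation of Section 2 rigorous for all linear smoothers. It holds at each fixed hypothesis.

PROPOSITION 2. *Assume* (G), (R) *and $\Gamma\to0$. Let $\hat m$ be linear with $R(\hat m)\le r^2$. Fix $g\in\frac12\mathcal H$, and let the test which rejects for $T_n(g)>t(g,X)$ have level $\alpha$. Then there are $m_n\in\mathcal H$ with $\|m_n-g\|=\delta$ against which its power is at most $\alpha+o(1)$.*

This argument does not extend to data adaptive bandwidths, thresholding or other nonlinear methods. For a general estimator $T_n$ is not a quadratic form and need not have a variance. Its mean may be determined by rare events which do not affect the test. Our main result is that the same boundary appears nevertheless.

THEOREM 1. *Assume* (G) *and* (R). *There is a constant $c=c(s,d,L)>0$ such that the following holds for all large $n$. If $\Gamma\le c$, then every estimator with $R(\hat m)\le r^2$ satisfies*
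$$\operatorname{err}(\delta)\ge c\,\kappa^{-50}.$$

We have not tried to optimize the exponent 50. For rate optimal estimators $\kappa$ is bounded, and so the error stays away from zero.

The proof uses four random regression functions at the corners of a rectangle. One pair of sides consists of coarse perturbations which no test can detect reliably. The other pair consists of fine perturbations which the test is required to detect. We take two opposite corners as hypotheses and generate samples from the other two. If all four decisions come out as they should, a certain inner product is negative. This inner product contains neither the critical values nor $\|\hat m\|^2$. The risk bound alone forces it to be positive with nonnegligible probability.

**5. How to attain the bound.** Let $h$ and $h'$ be the largest numbers of the form $2^{-j}$, $j\ge0$, with $h^s\le r$ and $(h')^s\le\delta$. Let $\mathcal P\subset\mathcal P'$ be the spaces of piecewise polynomials of degree at most $\ell$ on the cubic grids with sides $h$ and $h'$. Denote the least squares fits in these spaces by $\hat m_h$ and $\hat m_{h'}$. We propose
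$$\hat m=SY=(1-\lambda)\hat m_h+\lambda\hat m_{h'},\qquad \lambda^2=\min\big\{nr^2(h')^d,\ (h'/h)^{d/2}\big\}. \tag{5.1}$$
This definition is used when
$$\frac{f_0}2\|p\|^2\le\frac1n\sum_{i=1}^np(X_i)^2\le2f_1\|p\|^2\qquad\text{for all }p\in\mathcal P'. \tag{5.2}$$
Otherwise we put $S=0$. The weight $\lambda$ is small enough to preserve the order of the risk, and large enough to let fine deviations reach the test statistic.

Critical values come from the wild bootstrap [Wu (1986), Härdle and Mammen (1993)]. We apply it to the parametric residuals $\hat\varepsilon_i=Y_i-m_{\hat\theta}(X_i)$, and we do not refit the model. Let $\xi_i^*$ be i.i.d., independent of the data, with a fixed bounded distribution of mean 0 and variance 1. The usual two-point distribution is allowed. Put $\varepsilon_i^*=\xi_i^*\hat\varepsilon_i$ and $T^*=n\|S\varepsilon^*\|^2$. Reject if $T_n(m_{\hat\theta})=n\|S\hat\varepsilon\|^2$ exceeds the conditional $(1-\alpha)$ quantile of $T^*$, where $0<\alpha<1$.

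THEOREM 2. *Assume* (A1)–(A3), (R) *and $\Gamma\ge1$. The smoother* (5.1) *has the following properties.*

(i) $R(\hat m)\le Cr^2$.

(ii) *Under* (P), *the rejection probability of the wild bootstrap test tends to $\alpha$ under the hypothesis. It tends to 1 if $\|m-m_{\theta_0}\|/\delta\to\infty$.*

(iii) *Under* (G), *$\operatorname{err}(x\delta)\le C\exp(-c\min\{x^2,n^c\})$ for all $x\ge1$.*

For $r=r_0$ the equation $\Gamma=1$ has the solution
$$\delta_1=n^{-s(4s+3d)/(2(2s+d)^2)}.$$
Its exponent lies strictly between those of $r_0$ and $\delta_0$.

COROLLARY 1. *Assume* (G). *If $R(\hat m)=O(r_0^2)$ and $\delta/\delta_1\to0$, then $\liminf\operatorname{err}(\delta)>0$. There is a linear smoother with $R(\hat m)=O(r_0^2)$ for which $\operatorname{err}(\delta)\to0$ whenever $\delta/\delta_1\to\infty$.*

Thus no rate optimal estimator yields a rate optimal test of this form. The two theorems also show how the exponents can be traded against each other. Call $(\rho,\tau)$ *attainable* if some estimator has $R(\hat m)=O(n^{-2\rho})$ while $\operatorname{err}(n^{-\tau})$ decreases faster than every power of $n$.

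COROLLARY 2. *Assume* (G), *$0<\rho\le s/(2s+d)$ and $\rho\le\tau<2s/(4s+d)$. The pair $(\rho,\tau)$ is attainable, by a linear smoother, if*
$$\Big(2+\frac ds\Big)\tau+\Big(2+\frac d{2s}\Big)\rho<2 .$$
*It is not attainable by any estimator if the left-hand side exceeds 2.*

Table 1 gives the two ends of this boundary for $s=2$. For $d=1$ the exponents are close together, and we make no claim about gains in small samples.

TABLE 1
*Endpoints $(\rho,\tau)$ of the boundary for two derivatives*

| $d$ | Optimal estimation | Optimal testing |
|---|---|---|
| 1 | (2/5, 11/25) | (32/81, 4/9) |
| 2 | (1/3, 7/18) | (8/25, 2/5) |
| 4 | (1/4, 5/16) | (2/9, 1/3) |

**6. An example.** For linear smoothers, $\Gamma\to0$ destroys all power, however large $\kappa$ is. The bound of Theorem 1 deteriorates as $\kappa$ grows. The following example shows that some deterioration is unavoidable.

THEOREM 3. *Assume* (G), *and let $k_n\to\infty$ arbitrarily slowly. There is a randomized nonlinear estimator with $R(\hat m)=O(k_nr_0^2)$ for which $\operatorname{err}(\delta)\to0$ whenever $\delta/\delta_0\to\infty$.*

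The estimator adds to an ordinary fit a small orthogonal component which depends nonlinearly on that fit. With probability $1/k_n$ this component is reversed and amplified, so that its expectation points in the opposite direction. On the complementary event, its contribution to $T_n$ cancels the fluctuation of order $\sqrt N$ on which the calculation of Section 2 rests.

We do not recommend this estimator. It shows that $O(r_0^2)$ in Corollary 1 cannot be replaced by any larger order. It also shows that Corollary 2 would be false if the errors were only required to tend to zero.

**7. Proofs.** We write $|\cdot|$ for the Euclidean norm and $\|B\|_F$ for the Frobenius norm of a matrix. In matrix expressions a function stands for the vector of its values at the design points. For a linear smoother, $B$ is the positive semidefinite matrix defined by $y^TBy=n\|Sy\|^2$.

We first construct the perturbations for the lower bounds. Fix a $C^\infty$ function $\psi$ with compact support in $(0,1)^d$ and $\|\psi\|=1$. Divide $[0,\frac12]^d$ into $N$ equal cubes and $[\frac12,1]^d$ into $J$ equal cubes. Place in each cube a rescaled copy of $\psi$ of norm 1. Call these copies $\psi_1,\dots,\psi_N$ and $\psi_{N+1},\dots,\psi_{N+J}$, respectively. Put
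$$m_{u,v}=n^{-1/2}\Big(\sum_{j=1}^Nu_j\psi_j+\sum_{j=1}^Jv_j\psi_{N+j}\Big).$$
By scaling there is $c_0=c_0(s,d,L)>0$ such that $m_{u,v}\in\frac12\mathcal H$ whenever
$$\max_j|u_j|\le2c_0\sqrt n\,N^{-1/2-s/d},\qquad\max_j|v_j|\le2c_0\sqrt n\,J^{-1/2-s/d}.$$

Fix $q\ge10$. Let $N$ and $J$ be the largest $d$th powers of integers with $c_0N^{-s/d}\ge qr$ and $c_0J^{-s/d}\ge\delta$. Define
$$A=c_0\sqrt n\,N^{-1/2-s/d},\qquad a=\delta\sqrt{n/J},\qquad\eta=N^{-1/4}.$$
Then $N\asymp r^{-d/s}\to\infty$ and $J\asymp\delta^{-d/s}$. With constants which may depend on $q$,
$$q^2nr^2\le NA^2,\qquad nr^2\asymp\kappa N,\qquad A^2\asymp\kappa,\qquad a^2\asymp\Gamma\eta^2/\kappa. \tag{7.1}$$

Put $\nu_j^2=n^{-1}\sum_i\psi_j(X_i)^2$, and let $\mathcal X$ be the event that $\frac12\le\nu_j\le2$ for all $j$. By (R) we have $N+J\le Cn^{2d/(4s+d)}$, and this exponent is smaller than 1. Bernstein's inequality therefore gives $P(\mathcal X)\to1$. On $\mathcal X$ the vectors $e_j=(\psi_j(X_i))_{i\le n}/(\sqrt n\,\nu_j)$ are orthonormal. Finally, let $\xi$ and $\zeta$ be independent and uniform on $\{-1,1\}^N$ and $\{-1,1\}^J$, independent of the design and the errors.

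PROOF OF PROPOSITION 1. We start with an observation valid for every linear smoother. Under $m=g+\Delta$,
$$T_n(g)=\varepsilon^TB\varepsilon+2\varepsilon^TB\Delta+\Delta^TB\Delta .$$
The middle term has conditional variance at most $4\|B\|_F\,\Delta^TB\Delta$. Carbery and Wright (2001) show that a nonzero polynomial $Q$ of degree at most two in a standard normal vector satisfies $P(|Q|\le x(EQ^2)^{1/2})\le C\sqrt x$, with an absolute constant $C$. Thus, if $B\ne0$,
$$P\big(|\varepsilon^TB\varepsilon-t|\le x\|B\|_F\,\big|\,X\big)\le C\sqrt x .$$
It follows that the power exceeds the level by at most $o(1)$ if
$$\Delta^TB\Delta/\|B\|_F\to_p0. \tag{7.2}$$

The Fourier transform of the quartic kernel is $15\{(3-z^2)\sin z-3z\cos z\}/z^5$. It changes sign between $\pi$ and $2\pi$, so it has a zero $z_0$. Put $\Delta(x)=ch^2\psi(x)\cos(z_0x/h)$. For small $c$ we have $\Delta\in\frac12\mathcal H$ and $\|\Delta\|\asymp h^2$.

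Write $K_h=h^{-1}K(\cdot/h)$. Since $\psi$ is Lipschitz, $n^{-1}\sum_iK_h(x-X_i)\Delta(X_i)$ has mean $O(h^3)$, uniformly in $x$. Its variance is $O(h^4/(nh))=O(h^8)$. With probability tending to one, $n^{-1}\sum_iK_h(x-X_i)\ge\frac14$ on $[0,1]$. Hence $\Delta^TB\Delta=O_p(nh^6)=o_p(1)$. On the same event the smoother reproduces constants, so $\|B\|_F\ge\mathbf 1^TB\mathbf 1/n=1$. This gives (7.2). □

PROOF OF PROPOSITION 2. Average the squared bias over the functions $m_{A\xi,0}$. By (7.1),
$$E\sum_{j\le N}\|S\psi_j-\psi_j\|^2\le nr^2/A^2\le N/q^2 .$$
With probability at least $1-4/q^2-o(1)$, the event $\mathcal X$ occurs and the sum is at most $N/4$. In that case $\sum_{j\le N}\|S\psi_j\|^2\ge N/4$. Since $\|S\psi_j\|^2=\nu_j^2e_j^TBe_j$, we get $\sum_{j\le N}e_j^TBe_j\ge N/16$, and so $\|B\|_F\ge\sqrt N/16$.

Take $\Delta=m_{0,a\zeta}$, which has norm $\delta$. On $\mathcal X$ we have $E(\Delta^TB\Delta|X)\le4a^2\operatorname{tr}B$. The variance part of the risk gives $E\operatorname{tr}B\le nr^2$. By (7.1), therefore, $\Delta^TB\Delta=O_p(\Gamma\sqrt N)=o_p(\sqrt N)$.

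Thus (7.2) holds outside an event of probability $4/q^2+o(1)$. The power, averaged over $\zeta$, is at most $\alpha+4/q^2+o(1)$. This average does not depend on $q$, and $q$ is arbitrary. It remains to choose the least favorable $\zeta$. □

For Theorem 1 we need a lemma on weakly observed signs. Let $\chi$ be uniform on $\{-1,1\}^{N+J}$. Given $\chi$, let $Z_j\sim N(\gamma_j\chi_j,1)$ be independent, where $0<\gamma_j\le\gamma\le\frac12$. Let $F$ be a function of $Z$ and of an independent auxiliary variable, with values in a separable Hilbert space. Put
$$V=E\|F\|^2<\infty,\qquad\mu(x)=E(F|\chi=x),\qquad M_j=E(F\chi_j).$$
Let $\tau_j=1$ for $j\le N$ and $\tau_j=-1$ for $j>N$. Given $\chi$, draw independent $Z_j^\pm\sim N(\pm\tau_j\gamma_j\chi_j,1)$. Compute $F^\pm$ from $Z^\pm$ in the same way as $F$ from $Z$, with independent auxiliary variables. Define
$$U=\langle F^+-F^-,\ \mu(\chi)-\mu(-\chi)\rangle .$$

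LEMMA. *We have $\sum_j\|M_j\|^2\le\gamma^2V$. Suppose further that, for some $0<\varrho\le1$,*
$$\sum_{j\le N}\|M_j\|^2>2\varrho\gamma^2V\qquad\text{and}\qquad\gamma_j^2\le\varrho\gamma^2\quad\text{for all }j>N.$$
*Then $P(U>0)\ge c\varrho^{24}$, with an absolute constant $c>0$.*

PROOF. We may assume $V=1$. All constants in this proof are absolute. For a set $I$ of indices write $\chi_I=\prod_{j\in I}\chi_j$, and similarly for other vectors. With $M_I=E(F\chi_I)$ we have $\mu(\chi)=\sum_IM_I\chi_I$.

The variables $t_j=E(\chi_j|Z)=\tanh(\gamma_jZ_j)$ are independent and symmetric. For a standard normal $G$,
$$Et_j^2=E\chi_jt_j=E\tanh(\gamma_j^2+\gamma_jG)\le\gamma_j^2,$$
because $\tanh$ is odd and has Lipschitz constant 1. Now $M_I=E(Ft_I)$, and the $t_I$ are orthogonal. Bessel's inequality gives
$$\sum_I\|M_I\|^2/\gamma_I^2\le1. \tag{7.3}$$
This is the usual tensorization argument for maximal correlation [Witsenhausen (1975)]. It implies the first assertion.

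By (7.3), the sum of $\|M_I\|^2$ over all sets containing an index $j>N$ is at most $\varrho\gamma^2$. All other sets have $\tau_I=1$. Put $U_1=2\langle F^+-F^-,\sum_jM_j\chi_j\rangle$. Since $E(F^+-F^-|\chi)=2\sum_{|I|\text{ odd}}\tau_IM_I\chi_I$, we obtain
$$EU=4\sum_{|I|\text{ odd}}\tau_I\|M_I\|^2\ge4\varrho\gamma^2,\qquad EU_1=4\sum_j\tau_j\|M_j\|^2\ge4\varrho\gamma^2. \tag{7.4}$$

We use two standard inequalities. If $EW>0$, Hölder's inequality gives the Paley–Zygmund bound
$$P\big(W>\tfrac12EW\big)\ge\big(\tfrac12EW\big)^4\big/\big(E|W|^{4/3}\big)^3. \tag{7.5}$$
The inequality of Bonami (1970) states that
$$\Big(E\Big\|\sum_Ia_I\chi_I\Big\|^4\Big)^{1/2}\le\sum_I3^{|I|}\|a_I\|^2. \tag{7.6}$$
The Hilbert space version follows from the scalar one by taking coordinates and using the triangle inequality.

By (7.3) and (7.6), $E\|\mu(\chi)-\mu(-\chi)\|^4\le C\gamma^4$. Also $E\|F^+-F^-\|^2\le4$. Hölder's inequality gives $(E|U|^{4/3})^{3/4}\le C\gamma$. From (7.4) and (7.5) we get
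$$P(U>0)\ge c(\varrho\gamma)^4. \tag{7.7}$$

For small $\gamma$ we need a better bound. Let $\mathcal F$ be generated by $Z^+$, $Z^-$ and the two auxiliary variables. Given $\mathcal F$, the vectors $F^\pm$ are fixed, and the $\chi_j$ are independent with means
$$\bar\chi_j=\tanh\big(\tau_j\gamma_j(Z_j^+-Z_j^-)\big).$$
Unconditionally, the $\bar\chi_j$ are independent and symmetric, with $E\bar\chi_j^4\le C\gamma^4$. Write $U=W_0+W_1+W_2$, where $W_i=2\langle F^+-F^-,D_i\rangle$ and
$$D_0=\sum_jM_j\bar\chi_j,\qquad D_1=\sum_{j:\,|\bar\chi_j|\le1/2}M_j(\chi_j-\bar\chi_j),$$
$$D_2=\sum_{j:\,|\bar\chi_j|>1/2}M_j(\chi_j-\bar\chi_j)+\sum_{|I|\ge3,\ |I|\text{ odd}}M_I\chi_I .$$

We have $W_0=E(U_1|\mathcal F)$, so $EW_0\ge4\varrho\gamma^2$. Apply (7.6) conditionally on the $|\bar\chi_j|$. This gives $E\|D_0\|^4\le C\gamma^4(\sum_j\|M_j\|^2)^2\le C\gamma^8$. Hence $(E|W_0|^{4/3})^{3/4}\le C\gamma^2$, and by (7.5),
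$$P(W_0>2\varrho\gamma^2)\ge c\varrho^4 .$$

Given $\mathcal F$, the variable $W_1$ is a linear combination of independent centered variables which are bounded by $\frac32$ and have variance at least $\frac34$. So $E(W_1^4|\mathcal F)\le CE(W_1^2|\mathcal F)^2$. Hölder's inequality gives
$$E(\max\{W_1,0\}|\mathcal F)=\tfrac12E(|W_1|\,|\mathcal F)\ge cE(W_1^2|\mathcal F)^{1/2}.$$
By the Cauchy–Schwarz inequality, $P(W_1\ge0|\mathcal F)\ge c$. This also holds if the conditional variance is zero.

Finally, $P(|\bar\chi_j|>\frac12)\le C\gamma^4$. By conditional independence and (7.3), both sums in $D_2$ have second moment at most $C\gamma^6$. Therefore $E|W_2|\le C\gamma^3$. Since $W_0$ is $\mathcal F$-measurable, the three bounds combine to
$$P(U>0)\ge P(W_0>2\varrho\gamma^2,\,W_1\ge0)-P(|W_2|\ge2\varrho\gamma^2)\ge c\varrho^4-C\gamma/\varrho .$$
If $\gamma\le c'\varrho^5$ for a sufficiently small absolute $c'$, this is at least $c\varrho^4/2$. Otherwise (7.7) gives the assertion. □

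PROOF OF THEOREM 1. Take $q=10$. Let $\omega_1,\dots,\omega_N$ be i.i.d., independent of everything else, with density
$$w(x)=A^{-1}\cos^2(\pi x/(2A))\,I(|x|\le A).$$
This prior is familiar from the van Trees inequality; see Gill and Levit (1995). Define four random functions
$$m_{\pm\pm}=m_{\omega\pm\eta\xi,\ \pm a\zeta},$$
where the first sign belongs to $\xi$ and the second to $\zeta$. For large $n$ we have $\eta\le\min\{A,\frac14\}$, so all four lie in $\mathcal H$.

On the common design $X$ generate two samples with independent errors and randomizations, one from $m_{+-}$ and one from $m_{-+}$. Denote the resulting estimates by $\hat m^+$ and $\hat m^-$, and the statistics by $T_n^+$ and $T_n^-$. Put
$$U=n\langle\hat m^+-\hat m^-,\ \mathscr Mm_{++}-\mathscr Mm_{--}\rangle .$$
Suppose that some critical values $t$ make all error probabilities in the definition of $\operatorname{err}(\delta)$ at most $\alpha\le1$. We will show that
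$$P(\{U>0\}\cap\mathcal X)\le C\sqrt\alpha, \tag{7.8}$$
and that, if $\Gamma$ is small enough,
$$P(\{U>0\}\cap\mathcal X)\ge c\kappa^{-25}. \tag{7.9}$$
Together these prove the theorem.

Both parts use the following calculation. Put $u=\omega+\eta\xi$. Given $u$, the $\xi_j$ are independent with means
$$\beta_j=\frac{w(u_j-\eta)-w(u_j+\eta)}{w(u_j-\eta)+w(u_j+\eta)} .$$
The density of $u_j$ is half the denominator. Hence
$$E\beta_j^2\le\int\big(\sqrt{w(x-\eta)}-\sqrt{w(x+\eta)}\big)^2dx\le4\eta^2\int\big((\sqrt w)'\big)^2=\frac{\pi^2\eta^2}{A^2}. \tag{7.10}$$

PROOF OF (7.8). We first apply the mixture argument of Ingster (1982). Condition on $u$, on $\zeta$ and on a design in $\mathcal X$. Then $m_{++}$ is fixed, and $m_{-+}=m_{u-2\eta\xi,a\zeta}$. Consider the likelihood ratio of this mixture over $\xi$ with respect to the distribution under $m_{++}$. Its second moment is
$$\prod_{j\le N}\big\{\cosh(4\eta^2\nu_j^2)+\beta_j^2\sinh(4\eta^2\nu_j^2)\big\}.$$
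By (7.10) and $A\ge c$, the expectation of this product over $u$ is at most $(1+C\eta^4)^N\le C$. The Cauchy–Schwarz inequality gives
$$P\big(\{T_n^-(m_{++})>t(m_{++})\}\cap\mathcal X\big)\le C\sqrt\alpha .$$
Reversing the signs of $\xi$ and $\zeta$ gives the same bound for the event $T_n^+(m_{--})>t(m_{--})$.

On the other hand, $\|m_{+-}-m_{++}\|=\|m_{-+}-m_{--}\|=2\delta$, so the bound on the error of the second kind applies to these two pairs. Thus, on $\mathcal X$ and outside an event of probability $C\sqrt\alpha+2\alpha$,
$$T_n^-(m_{++})\le t(m_{++})<T_n^+(m_{++}),\qquad T_n^+(m_{--})\le t(m_{--})<T_n^-(m_{--}).$$
Expanding the squares shows that
$$2U=T_n^-(m_{++})-T_n^+(m_{++})+T_n^+(m_{--})-T_n^-(m_{--}).$$
The four inequalities therefore imply $U<0$.

PROOF OF (7.9). Let $\hat m$ now be computed from a sample generated by $m_{++}$. Put $\chi=(\xi,\zeta)$ and
$$F=\sqrt n(\hat m-m_{\omega,0})=\sqrt n(\hat m-m_{++})+\eta\sum_{j\le N}\xi_j\psi_j+a\sum_{j\le J}\zeta_j\psi_{N+j}.$$
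Given $\omega$ and a design in $\mathcal X$, we are in the setting of the Lemma, with the same $U$. Indeed, take $Z_j=e_j^T(Y-m_{\omega,0})$. Then $\gamma_j=\nu_j\eta$ for $j\le N$, and $\gamma_j=\nu_ja$ for $j>N$. The auxiliary variable consists of the randomization and the component of $\varepsilon$ orthogonal to all $e_j$. For small $\Gamma$ we have $a\le\eta$ by (7.1), so we can take $\gamma=2\eta$.

The quantities $V$, $M_j$ and $H=(\sum_{j\le N}\|M_j\|^2)^{1/2}$ are now functions of $(X,\omega)$. By (7.1) and $\delta\le r$,
$$EV\le2nr^2+2\eta^2N+2n\delta^2\le C\kappa N. \tag{7.11}$$
Given $u$ and $\zeta$, the data are independent of $\xi$. Using (7.10), (7.1) and the risk bound, we obtain for large $n$
$$\begin{aligned}E\Big[I_{\mathcal X}\sum_{j\le N}\langle M_j,\psi_j\rangle\Big]&=\eta NP(\mathcal X)+E\Big[I_{\mathcal X}\Big\langle\sqrt n(\hat m-m_{++}),\sum_{j\le N}\beta_j\psi_j\Big\rangle\Big]\\&\ge\eta NP(\mathcal X)-\sqrt n\,r\,\pi\eta\sqrt N/A\\&\ge\eta N\big(P(\mathcal X)-\pi/10\big)\ \ge\ \eta N/2 .\end{aligned}$$
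The sum on the left is at most $\sqrt NH$. Therefore $E(HI_{\mathcal X})\ge\eta\sqrt N/2$.

Put $\varrho=c_1/\kappa$. By (7.11) we can choose the constant $c_1\le1$ so small that $E(2\varrho\gamma^2V)^{1/2}\le\eta\sqrt N/4$. Let $\mathcal B=\mathcal X\cap\{H^2>2\varrho\gamma^2V\}$. Then $E(HI_{\mathcal B})\ge\eta\sqrt N/4$. The first assertion of the Lemma and (7.11) give $E(H^2I_{\mathcal X})\le C\eta^2\kappa N$. By the Cauchy–Schwarz inequality, $P(\mathcal B)\ge c/\kappa$.

For $j>N$, (7.1) gives $\gamma_j^2\le4a^2\le C\Gamma\gamma^2/\kappa$. This is at most $\varrho\gamma^2$ if $\Gamma$ is below a constant depending only on $s,d,L$. On $\mathcal B$ the Lemma then yields $P(U>0|X,\omega)\ge c\kappa^{-24}$. This proves (7.9). □

PROOF OF THEOREM 2. From now on $N=h^{-d}$ and $J=(h')^{-d}$. Then $N\to\infty$ and $N\le J\le Cn^{1-c}$. The definition of $\lambda$, together with (R) and $\Gamma\ge1$, gives
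$$cN\le\lambda^2J\le nr^2,\qquad\lambda^4J\le N,\qquad\lambda^2n\delta^2\asymp\sqrt N\min\{\Gamma,\,n\delta^{2+d/(2s)}\}\ge\sqrt N. \tag{7.12}$$
In each of the $J$ fine cells take an orthonormal polynomial basis, and apply Bernstein's inequality to the entries of its empirical Gram matrix. This shows that (5.2) fails with probability at most $CJe^{-cn/J}\le Ce^{-cn^c}$. We argue conditionally on a design satisfying (5.2).

Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\mathbb R^n$ onto $\mathcal P$ and $\mathcal P'$. The values of $Sy$ at the design points are $\{\Pi+\lambda(\Pi'-\Pi)\}y$. By (5.2),
$$cB_0\le B\le CB_0,\qquad\text{where }B_0=\Pi+\lambda^2(\Pi'-\Pi)\ge\lambda^2\Pi'.$$
In particular, $B$ has bounded operator norm. It is block diagonal, with one block for each of the $N$ coarse cells. By monotonicity of eigenvalues, the squared Frobenius norm of each block lies between $c$ and $C(1+\lambda^4J/N)\le C$.

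Every $p\in\mathcal P'$ satisfies $\sup p^2\le CJ\|p\|^2$, so $\Pi'_{ii}\le CJ/n$. Likewise $\Pi_{ii}\le CN/n$. With (7.12) we get
$$\|B\|_F^2\asymp N,\qquad B_{ii}\le\frac{C\lambda^2J}n,\qquad\operatorname{tr}B\le C\min\{nr^2,\sqrt{NJ}\},\qquad\sum_iB_{ii}^2\le\frac{CNJ}n=o(N). \tag{7.13}$$

Next let $\Delta\in2\mathcal H$. By Taylor's theorem $\Delta$ is uniformly within $C\delta$ of an element of $\mathcal P'$. If $\|\Delta\|/\delta$ exceeds a suitable constant, (5.2) and (7.12) therefore give
$$|\Pi'\Delta|^2\asymp|\Delta|^2\asymp n\|\Delta\|^2,\qquad\Lambda:=\Delta^TB\Delta\ge c\lambda^2n\|\Delta\|^2\ge c\sqrt N\,\|\Delta\|^2/\delta^2. \tag{7.14}$$

PROOF OF (i). Choose $p\in\mathcal P$ with $\sup|m-p|\le Cr$. Since $Sp=p$ and $B$ has bounded operator norm, $\|Sm-m\|\le Cr$. The variance term is at most $C\operatorname{tr}B/n\le Cr^2$. Designs violating (5.2) contribute at most $Ce^{-cn^c}$.

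PROOF OF (ii). Put
$$E_n=\sum_iB_{ii}\sigma^2(X_i),\qquad V_n=2\sum_{i\ne j}B_{ij}^2\sigma^2(X_i)\sigma^2(X_j).$$
By (7.13) and (A3), $V_n\asymp N$ and $\sum_iB_{ii}\varepsilon_i^2=E_n+o_p(\sqrt N)$. For independent centered $y_i$ with bounded fourth moments we have the standard bound
$$E\Big(\sum_{i\ne j}a_{ij}y_iy_j\Big)^4\le C\Big(\sum_{i\ne j}a_{ij}^2\Big)^2. \tag{7.15}$$
It follows by expansion and the Cauchy–Schwarz inequality, since each index in a nonvanishing term occurs two, three or four times. The off-diagonal part of $\varepsilon^TB\varepsilon$ is thus a sum of $N$ independent centered terms with bounded fourth moments. By Lyapunov's theorem, $(\varepsilon^TB\varepsilon-E_n)/\sqrt{V_n}$ is asymptotically standard normal.

Let $z=m_{\hat\theta}-m_{\theta_0}$. By (P), $\max_i|z_i|=O_p(n^{-1/2})$, so $z^TBz=O_p(1)$. Furthermore $\varepsilon^TB\varphi_j=O_p(\sqrt n)$ and $|B\varepsilon|=O_p(\sqrt N)$. The remainder in (P) has Euclidean norm $o_p(1)$. Hence $\varepsilon^TBz=o_p(\sqrt N)$. Using also $n^{-1/2}\operatorname{tr}B=o(\sqrt N)$, we get
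$$(\varepsilon-z)^TB(\varepsilon-z)=\varepsilon^TB\varepsilon+o_p(\sqrt N),\qquad\sum_iB_{ii}(\varepsilon_i-z_i)^2=E_n+o_p(\sqrt N). \tag{7.16}$$

We turn to the bootstrap. Under both hypothesis and alternative, $|\hat\varepsilon_i|\le|\varepsilon_i|+C$ for all $i$, with probability tending to one. The diagonal part of $T^*$ has conditional mean $\sum_iB_{ii}\hat\varepsilon_i^2$. Its conditional variance is at most $C\sum_iB_{ii}^2\hat\varepsilon_i^4=o_p(N)$. The off-diagonal part from the $l$th block has conditional variance $v_l=2\sum B_{ij}^2\hat\varepsilon_i^2\hat\varepsilon_j^2$, where the sum runs over $i\ne j$ in that block. By the Cauchy–Schwarz inequality,
$$\sum_lv_l^2\le C\sum_{i\ne j}B_{ij}^2\hat\varepsilon_i^4\hat\varepsilon_j^4=O_p(N). \tag{7.17}$$
In particular, the conditional variance of $T^*$ is $O_p(N)$.

Under the hypothesis, $\hat\varepsilon=\varepsilon-z$. Replacing $\hat\varepsilon$ by $\varepsilon$ changes $\sum_lv_l$ by $O_p(Nn^{-1/2})$. After this replacement the terms are independent with bounded second moments. So $\sum_lv_l=V_n+o_p(N)$. By (7.15)–(7.17) and Lyapunov's theorem, the conditional distribution of $(T^*-E_n)/\sqrt{V_n}$ converges in probability to the standard normal distribution. By (7.16), $(T_n(m_{\hat\theta})-E_n)/\sqrt{V_n}$ has the same limit. The level therefore tends to $\alpha$.

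Under the alternative, $\hat\varepsilon=\varepsilon-z+\Delta$ with $\Delta=m-m_{\theta_0}$. By (7.14), $\Lambda/\sqrt N\to\infty$. Since $\Delta^TB(\varepsilon-z)=O_p(\sqrt\Lambda)$,
$$T_n(m_{\hat\theta})=E_n+\Lambda+o_p(\Lambda).$$
Put $\Lambda_0=\sum_iB_{ii}\Delta_i^2$. By (7.13) and (7.14), $\Lambda_0\le C\lambda^2J\|\Delta\|^2=o(\Lambda)$. The conditional mean of $T^*$ is $E_n+o_p(\sqrt N)+\Lambda_0+O_p(\sqrt{\Lambda_0})$. By Chebyshev's inequality the critical value is $E_n+o_p(\Lambda)$. Thus the power tends to one.

PROOF OF (iii). We may suppose that $x$ is large enough for (7.14). Then $\Lambda\ge c_2x^2\sqrt N$ for all $\Delta=m-g$ with $\|\Delta\|\ge x\delta$, where $c_2>0$ is a constant. Take $t=\operatorname{tr}B+\frac12c_2x^2\sqrt N$. Lemma 1 of Laurent and Massart (2000) gives, for $y>0$,
$$P\big(|\varepsilon^TB\varepsilon-\operatorname{tr}B|>2\|B\|_F\sqrt y+2\|B\|_{\rm op}\,y\,\big|\,X\big)\le2e^{-y}.$$
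Hence $|\varepsilon^TB\varepsilon-\operatorname{tr}B|<\frac14c_2x^2\sqrt N$, except with probability $Ce^{-cx^2}$. The term $2\varepsilon^TB\Delta$ is centered normal with variance at most $C\Lambda$. It exceeds $-\Lambda/4$, except with probability $e^{-c\Lambda}$. Both error probabilities are therefore at most $Ce^{-cx^2}$. It remains to add the probability that (5.2) fails. □

PROOF OF COROLLARIES 1 AND 2. The function $\operatorname{err}$ is nonincreasing. In the first assertion of Corollary 1 we may therefore assume $\delta\ge\delta_0$. Apply Theorem 1 with $r$ a large multiple of $r_0$. Then $\kappa$ is constant and $\Gamma\to0$. For the second assertion apply Theorem 2 with the pair $(r_0,\delta_1)$.

In Corollary 2, suppose first that the left-hand side is smaller than 2. Apply Theorem 2 with $r=n^{-\rho}$, $\delta=n^{-\tau'}$ and $x=n^{\tau'-\tau}$, where $\tau'$ is slightly larger than $\tau$. If the left-hand side exceeds 2, take $r$ a large multiple of $n^{-\rho}$ and $\delta=n^{-\tau}$. Then $\Gamma\to0$, and Theorem 1 gives $\operatorname{err}(n^{-\tau})\ge cn^{-50}$ for large $n$. □

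PROOF OF THEOREM 3. Use the grids of Section 5 with $r=r_0$ and $\delta=\delta_0$, and take $f_0=f_1=1$. Then $N\asymp nr_0^2$ and $\sqrt J\asymp n\delta_0^2\le CN$. If (5.2) fails, put $\hat m=0$. Otherwise let $B$ now be the matrix belonging to the coarse fit $\hat m_h$, so that $c\Pi\le B\le C\Pi$.

Choose two mutually orthogonal, infinite dimensional closed subspaces of $L_2$, both orthogonal to $\mathcal P$. The Gaussian kernel is positive definite [Schoenberg (1938)]. So there is a continuous map $\Phi$ from $\mathcal P$ into the first subspace with
$$\langle\Phi(p),\Phi(p')\rangle=\exp(-n\|p-p'\|^2/N).$$
Let $\Psi$ be a linear isometry from $\mathbb R^n$ into the second subspace. Put
$$D=\det(\mathrm{Id}+2B/N)^{-1/2},\qquad\beta=\frac{\exp(\operatorname{tr}B/N)}{2D}.$$
Since $\operatorname{tr}B\le CN$, we have $\beta\le C$. Toss an independent coin, and let $\vartheta=1$ with probability $1-1/k_n$ and $\vartheta=1-k_n(1+\beta)$ otherwise. Then $E(\vartheta|X)=-\beta$ and $E(\vartheta^2|X)\le Ck_n$. Define
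$$\hat m=\hat m_h+n^{-1/2}\Big\{\sqrt N\,\vartheta\,\Phi(\hat m_h)+J^{-1/4}\Psi(\Pi'-\Pi)Y\Big\}.$$
As in Theorem 2(i), the coarse fit has risk $O(r_0^2)$. Furthermore, $E(|(\Pi'-\Pi)Y|^2|X)\le CJ+Cnr_0^2\le CJ$. It follows that $R(\hat m)\le Ck_nr_0^2$.

Put $y=Y-g$, $Q=y^TBy$ and $\tilde Q=y^TB(\mathrm{Id}+2B/N)^{-1}y$. Then $0\le Q-\tilde Q\le CQ/N$. A Gaussian integral gives
$$\big\langle\Phi(\hat m_h),\,E_g(\Phi(\hat m_h)|X)\big\rangle=D\exp(-\tilde Q/N).$$
The three components of $\hat m$ are orthogonal. On the event $\vartheta=1$ the choice of $\beta$ therefore yields
$$T_n(g)=t_0+(Q-\tilde Q)+N\phi\Big(\frac{\tilde Q-\operatorname{tr}B}N\Big)+\frac{|(\Pi'-\Pi)y|^2-\operatorname{tr}(\Pi'-\Pi)}{\sqrt J}. \tag{7.18}$$
Here $\phi(z)=e^{-z}-1+z\ge0$, and $t_0$ depends only on $g$ and $X$.

Under $m=g$ we have $Q=\operatorname{tr}B+O_p(\sqrt N)$. Since $\phi(z)=O(z^2)$ near zero, all three terms following $t_0$ in (7.18) are $O_p(1)$.

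Now let $\Delta=m-g$ satisfy $\|\Delta\|\ge x\delta_0$, where $x=x_n\to\infty$. The first two terms following $t_0$ are nonnegative, and the last is bounded below in probability. The first part of (7.14) does not involve $\Gamma$, and it gives $|\Pi'\Delta|^2\ge cx^2\sqrt J$. There are two cases.

If $|(\Pi'-\Pi)\Delta|^2\ge\frac12|\Pi'\Delta|^2$, the last term of (7.18) exceeds $cx^2$ with probability tending to one.

Otherwise $\Delta^TB\Delta\ge c|\Pi\Delta|^2\ge cx^2\sqrt N$. Since $\tilde Q\ge(1-C/N)Q$, we then have $\tilde Q-\operatorname{tr}B\ge cx^2\sqrt N$ with probability tending to one. For $z\ge0$ we have $\phi(z)\ge c\min\{z,z^2\}$. So the term containing $\phi$ exceeds $cx^2$.

All these statements follow from Chebyshev's inequality and are uniform in $g$ and $m$. The critical value $t_0+x$ thus has both error probabilities at most $1/k_n+o(1)$. □
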